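# DeceFL on Time-Varying Networks: The Exact Price of Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** One attraction of decentralized federated learning is that the network may change during training. On a fixed network, the DeceFL algorithm with a constant learning rate inherits two properties of centralized gradient descent. The total local loss never exceeds its value at a common initial model, and if the clients share a minimizer, the performance gap after $T$ rounds is $O(1/T)$. Here we show that both properties fail on time-varying networks, even when every round is connected, and we determine by how much. Let the losses be convex and $L$-smooth, let the nontrivial mixing eigenvalues lie in $[0,\lambda]$, and let the learning rate be $h/L$ with $h\le\lambda/(2-\lambda)$. In the worst case, the loss grows by a factor $\Theta(T^p)$ and the performance gap is $\Theta(T^{p-1})$, where

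$$
p=\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^2,\qquad Q=\frac{1+h/(1-\lambda)}{1+h}.
$$

For strongly convex losses with condition number $\kappa$, the worst growth is $\Theta(\kappa^p)$. Under the diminishing DeceFL schedule, the constant in the $O(1/T)$ consensus bound must be multiplied by $\kappa^{p/2}$, up to a logarithmic factor. Polynomial growth already occurs with four clients and two links that fail and recover $O(\log T)$ times.

---

Federated learning without a server has to tolerate links that weaken, fail and recover. Yuan et al. [1] proposed the DeceFL framework for this purpose, with decentralized gradient descent [2] as its update. For strongly convex losses on a fixed graph, their Theorem 1 states an $O(1/T)$ rate. Its constant is built from $\sqrt{2L\varepsilon_0}$, where $\varepsilon_0$ is the initial excess of the local losses. They also report convergence on time-varying topologies, where their experiments track FedAvg closely.

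The quantity $\sqrt{2L\varepsilon_0}$ has a simple origin. On a fixed graph with a constant learning rate, the algorithm is gradient descent on one penalized objective, so the initial loss bounds all later gradients [3]. A change of graph changes that objective. It is natural to ask whether the resulting difficulty lies only in the analysis.

Existing results do not decide this. On changing topologies with a shared minimizer, Koloskova et al. [4] obtain $O(1/T)$ for time-averaged iterates. The analyses in [5], [6] rely on strong convexity, and recent decentralized last-iterate results [7] concern subgradient methods. The lower bounds of Kovalev et al. [8] show that time variation worsens the optimal dependence on the spectral gap. For stochastic gradient descent under interpolation, Attia et al. [9] proved a last-iterate bound with a polynomial loss, which was later reduced to logarithmic factors [10].

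Here we show that under switching topologies a polynomial loss is unavoidable, and we find its exponent. The contributions are: 1) a last-iterate upper bound for all smooth convex losses and all nonincreasing learning rates below an explicit threshold; 2) a matching lower bound with quadratic losses; 3) the sharp power of $\kappa$ needed to extend the consensus bound of [1] to time-varying networks; 4) a small example with very few topology changes. To our knowledge, neither the exponent nor the polynomial separation from fixed networks was known.

The upper bound uses the moving comparison point of Zamani and Glineur [11], combined with smoothness as in [9]. It treats the mixing matrices through a quadratic inequality, as in [12]. The lower bound chooses a self-similar trajectory first and the coefficients afterwards, an idea from blow-up examples for parabolic systems [13]. The small example uses geometrically spaced curvatures, as in [14].

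## The price of time-varying topologies

### A. Problem formulation

There are $K$ clients with losses $F_k:\mathbb R^n\to\mathbb R$ and global objective $F=\frac1K\sum_kF_k$. The DeceFL update is

$$
w_k(t+1)=\sum_{j=1}^KW_{kj}(t)\,w_j(t)-\eta_t\nabla F_k(w_k(t)).\tag{1}
$$

Let $\mathbf w(t)$ be the stacked iterate, $\bar w(t)$ the client average, and $\mathbf v(t)=\mathbf w(t)-\mathbf 1\otimes\bar w(t)$ the consensus error. Put $J=\frac1K\mathbf 1\mathbf 1^\top$. Matrices of size $K\times K$ act on stacked vectors blockwise. Define the local excess loss and the performance gap by

$$
\varepsilon(\mathbf w)=\sum_k\big(F_k(w_k)-\inf F_k\big),\qquad \varepsilon_t=\varepsilon(\mathbf w(t)),\qquad \Delta_t=F(\bar w(t))-\inf F .
$$

An initialization is *common* if $\mathbf v(0)=0$.

**Assumption 1.** Each $F_k$ is convex, $L$-smooth and bounded below.

**Assumption 2.** Each $W(t)$ is symmetric and doubly stochastic, with $0\preceq W(t)-J\preceq\lambda I$ for a fixed $\lambda\in(0,1)$.

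Assumption 2 holds for lazy Metropolis weights on connected graphs. When every $F_k$ is also $\mu$-strongly convex, we write $\kappa=L/\mu$.

The fixed-network benchmark follows from the argument of [3]. Suppose $\eta_t\le1/L$ is nonincreasing. Then (1) is a unit gradient step on the 2-smooth convex function

$$
\eta_t\varepsilon(\mathbf w)+\tfrac12\langle\mathbf w,(I-W(t))\mathbf w\rangle .
$$

The step does not increase this function, and a change of $W$ multiplies it by at most $1/(1-\lambda)$. After $m$ changes, a common initialization therefore gives

$$
\varepsilon_T\le(1-\lambda)^{-m}\,\frac{\eta_0}{\eta_T}\,\varepsilon_0.\tag{2}
$$

With fixed $W$, constant $\eta<1/L$ and a shared minimizer, the classical analysis of gradient descent [15] also gives $\Delta_T=O(1/T)$.

### B. The sharp exponent

For $h\in(0,1)$, define

$$
Q=\frac{1+h/(1-\lambda)}{1+h},\qquad p=p(h,\lambda)=\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^2\in(0,1).\tag{3}
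$$

To interpret $Q$, note that clients can absorb part of their residual by disagreeing. Along a mixing eigenvalue $\nu$, this lowers the effective curvature from $L$ to $L/(1+h/(1-\nu))$. The network can thus change the effective objective by a factor of up to $Q$, and these changes can accumulate across time scales.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<h\le\lambda/(2-\lambda)$, and let $\eta_t>0$ be nonincreasing with $L\eta_0\le h$. Put $S=1+L\sum_{t<T}\eta_t$. There is a constant $C$, depending only on $\lambda$, such that for every initialization and every $z\in\mathbb R^n$,*

$$
\varepsilon_T+L\|\mathbf v(T)\|^2\le CS^p\Big(\varepsilon(\mathbf 1\otimes z)+\frac LS\|\mathbf w(0)-\mathbf 1\otimes z\|^2\Big).\tag{4}
$$

*If the losses are $\mu$-strongly convex and the initialization is common, then $\varepsilon_T\le C\min\{S,\kappa\}^p\varepsilon_0$.*

*Proof:* See Supplementary Information, S1. ∎

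**Theorem 2.** *Fix $h,\lambda\in(0,1)$. There are $c>0$ and $T_0$ with the following property. Let $\kappa\ge T\ge T_0$, and suppose $h(1-1/\log T)\le L\eta_t\le h$ for $t<T$. Then there exist*

- *finitely many $L$-smooth, $L/\kappa$-strongly convex quadratic losses with a shared minimizer $w^*$,*
- *a common initialization different from $w^*$, and*
- *matrices satisfying Assumption 2,*

*such that each of $\varepsilon_T$, $K\Delta_T$ and $L\|\mathbf v(T)\|^2$ is at least*

$$
cT^p\Big(\varepsilon_0+\frac LT\|\mathbf w(0)-\mathbf 1\otimes w^*\|^2\Big).\tag{5}
$$

*Proof:* See Supplementary Information, S2. ∎

In the two corollaries, $\lambda$ and $h\le\lambda/(2-\lambda)$ are fixed. Suprema run over all $K$, $n$, losses and matrices satisfying the assumptions, and over common initializations with $\varepsilon_0>0$.

**Corollary 1.** *Let $\eta_t=h/L$. Then*

$$
\sup\frac{\varepsilon_T}{\varepsilon_0}=\Theta(T^p),\qquad \sup\frac{\Delta_T}{L\|\bar w(0)-w^*\|^2}=\Theta(T^{p-1}),
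$$

*where the second supremum is restricted to losses with a shared minimizer $w^*$. Over $L/\kappa$-strongly convex losses and all times $t$, the supremum of $\varepsilon_t/\varepsilon_0$ is $\Theta(\kappa^p)$.*

*Proof:* Apply (4) with $z=\bar w(0)$ and with $z=w^*$. For a shared minimizer, smoothness gives $K\Delta_T\le2\varepsilon_T+L\|\mathbf v(T)\|^2$. Theorem 2 supplies the lower bounds. For the last claim, use the second part of Theorem 1, and Theorem 2 with $T=\lfloor\kappa\rfloor$. ∎

For example, $h=1/2$ and $\lambda=0.99$ give $p\approx0.50$, so the rate falls from $1/T$ to about $1/\sqrt T$. For fixed $h$, the exponent $p$ tends to $1$ as $\lambda\to1$.

Now take the schedule of [1], namely $\eta_t=\delta/(t+\Gamma)$ with $\delta>1/\mu$ and $\Gamma>\lambda/(1-\lambda)$. For a fixed graph and a common initialization, the consensus bound stated there is

$$
\|\mathbf v(t)\|\le\frac{\zeta}{t+\Gamma},\qquad \zeta=\frac{\delta\sqrt{2L\varepsilon_0}}{\Gamma/(\Gamma+1)-\lambda}.
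$$

**Corollary 2.** *For every such schedule with $L\delta/\Gamma=h$ and all sufficiently large $\kappa$,*

$$
c\Big(\frac{\kappa}{\log\kappa}\Big)^{p/2}\le\sup\frac{(t+\Gamma)\|\mathbf v(t)\|}{\zeta}\le C\kappa^{p/2},
$$

*where the supremum is over $\mu$-strongly convex losses and all $t$.*

*Proof:* We have $\|\mathbf v(t+1)\|\le\lambda\|\mathbf v(t)\|+\eta_t\sqrt{2L\varepsilon_t}$ and $\varepsilon_t\le C\kappa^p\varepsilon_0$. The upper bound follows by induction, using $\frac{\Gamma}{\Gamma+1}\le\frac{t+\Gamma}{t+\Gamma+1}$.

Since $\Gamma>\kappa$, Theorem 2 applies with $T=\lfloor\kappa/\log\kappa\rfloor$. It gives $\Gamma\|\mathbf v(T)\|\ge cT^{p/2}\delta\sqrt{L\varepsilon_0}$. For large $\kappa$, the denominator of $\zeta$ is at least $(1-\lambda)/2$, and the lower bound follows. ∎

This lower bound is attained before time $\Gamma$. By (2), a fixed network can at most double the loss in that period.

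### C. An illustrative example

The number of clients in Theorem 2 depends on $T$. With a possibly smaller exponent, two clients suffice.

**Theorem 3.** *Fix $h,\lambda\in(0,1)$ and let $\eta_t=h/L$. There are $p_2,c>0$ such that, for infinitely many $T$, the following holds. There exist two $L$-smooth quadratic losses with $\kappa=O(T)$ and a shared minimizer, a common initialization with $\varepsilon_0>0$, and matrices*

$$
W(t)\in\{J,\ \lambda I+(1-\lambda)J\}
$$

*that change $O(\log T)$ times, for which $\varepsilon_T$ and $K\Delta_T$ are at least (5) with $p_2$ in place of $p$.*

*Proof:* See Supplementary Information, S3. ∎

To express this through link failures, take $\lambda=1/2$ and four clients. Give the first loss to clients 1 and 2, and the second to clients 3 and 4. Give every working link weight $1/4$.

*1) Complete graph.* Here $W=J$, which is how [1] represents FedAvg and swarm learning. We have $\varepsilon_T\le\varepsilon_0$ and $\Delta_T=O(1/T)$.

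*2) Ring.* Remove links $\{1,3\}$ and $\{2,4\}$. The eigenvalues of $W$ become $1,\frac12,\frac12,0$, and the same two guarantees hold.

*3) Switching.* The vector $(1,1,-1,-1)$ has eigenvalue $0$ on the complete graph and $1/2$ on the ring. The four clients therefore reproduce Theorem 3, and both guarantees fail by a power of $T$.

*4) Summary.* Switching alone causes the failure. By (2), logarithmically many switches are also necessary for polynomial growth of the loss.

## Discussions

The guarantees that DeceFL shares with centralized gradient descent extend to time-varying networks at the cost of a factor $T^p$, and this cost is exact. The formula also suggests a remedy. Since $p\le h^2/(16(1-\lambda)^2)$ and the constant in (4) is independent of $h$, choosing $h\asymp1/\sqrt{\log T}$ gives $\Delta_T=O(\sqrt{\log T}/T)$ under a shared minimizer. Three limitations remain.

First, the bounds are shown to match only for $h\le\lambda/(2-\lambda)$, a range that approaches $(0,1)$ as $\lambda\to1$. For larger $h<1$, Theorem 2 still holds, while Theorem 1 applies with $\lambda$ replaced by $2h/(1+h)$. The upper bound does not cover negative mixing eigenvalues or disconnected rounds.

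Second, the dimension grows with $T$ in both constructions, and we do not determine the optimal exponent for a fixed number of clients.

Finally, these are worst-case results for the last iterate, with the instance chosen for the horizon. They are consistent with $O(1/T)$ convergence on each fixed strongly convex problem, and with the benign behavior under random failures observed in [1].

## References

[1] Y. Yuan et al., "DeceFL: A principled decentralized federated learning framework," arXiv:2107.07171.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] K. Yuan, Q. Ling and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

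[5] W. Choi and J. Kim, "On the convergence of decentralized gradient descent with diminishing stepsize, revisited," arXiv:2203.09079.

[6] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: a contraction mapping framework," arXiv:2503.14353.

[7] H. Wu, C. Yin, Y. Dai and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[8] D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469.

[9] A. Attia, M. Schliserman, U. Sherman and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[10] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469.

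[11] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

[12] A. Sundararajan, B. Van Scoy and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[13] C. Mooney, "Finite time blowup for parabolic systems in two dimensions," *Arch. Ration. Mech. Anal.*, 2017.

[14] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

## Supplementary Information

We rescale so that $L=1$, and put $\gamma=1-\lambda$. For $\tau\in[0,1]$, let

$$
G(\tau)=\sqrt{(1+\tau)(1+\tau/\gamma)},\qquad \Sigma(\tau)=2+\tau+\tau/\gamma+2G(\tau).
$$

Then $4G(\tau)/\Sigma(\tau)=1-p(\tau,\lambda)$, which decreases in $\tau$.

### S1. Proof of Theorem 1

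Constants in this section depend only on $\lambda$. Put $\beta=1-p$, which is bounded below in the stated range of $h$.

Fix a round $t$, write $\tau=\eta_t$, and mark the next round by $+$. Let

$$
g=\nabla\varepsilon(\mathbf w(t)),\quad a=Jg,\quad b=g-a,\quad v=\mathbf v(t),\quad y=b-v,\quad u=v^+-v.
$$

**Step 1: an inequality for the network.** Evaluate $G$ and $\Sigma$ at $\tau$, and set

$$
\sigma=\frac{\tau}{1+G},\qquad \varrho=\frac{1+\gamma+2\sigma}{2\gamma\Sigma},\qquad r_0=y+Gb,\qquad r=r_0+\frac\sigma\gamma u.
$$

Since $Wv=v+\tau b+u$, Assumption 2 gives

$$
0\ge\langle Wv,Wv-\lambda v\rangle=\gamma\big(\|r_0\|^2-\Sigma\langle b,y\rangle\big)+\langle u,(1+\gamma)v+2\tau b\rangle+\|u\|^2 .
$$

Substituting $\tau b=\sigma(r_0+v)$ and $2\langle u,v\rangle=\|v^+\|^2-\|v\|^2-\|u\|^2$ yields

$$
\langle b,y\rangle\ge\frac{\|r\|^2}{\Sigma}+\varrho\big(\|v^+\|^2-\|v\|^2\big)+\frac{\lambda/2-\sigma-\sigma^2/\gamma}{\gamma\Sigma}\|u\|^2.\tag{6}
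$$

The last coefficient is at least some $c>0$. Indeed,

$$
\sigma+\frac{\sigma^2}\gamma=\frac{\tau}{1+\tau}\cdot\frac{G^2+(1+\tau)G}{(1+G)^2},
$$

where the first factor is at most $\lambda/2$ and the second is uniformly less than $1$.

We also have $((1+\sigma)I-W)v=-u-\sigma r_0$ and $b=(r_0+v)/(1+G)$. Hence

$$
\|v\|+\|b\|\le C(\|r\|+\|u\|).\tag{7}
$$

**Step 2: a moving comparison point.** Define

$$
q(x)=x-\nabla\varepsilon(x),\qquad \phi(x)=\varepsilon(x)-\tfrac12\|\nabla\varepsilon(x)\|^2\ge0 .
$$

For a 1-smooth convex function, $\varepsilon(x')-\varepsilon(x)-\langle\nabla\varepsilon(x),x'-x\rangle$ lies between $\frac12\|\nabla\varepsilon(x')-\nabla\varepsilon(x)\|^2$ and $\frac12\|x'-x\|^2$ [15, Theorem 2.1.5]. Equivalently,

$$
\phi(x')\ge\phi(x)+\langle\nabla\varepsilon(x),q(x')-q(x)\rangle,\qquad \varepsilon(x')\le\phi(x)+\tfrac12\|x'-q(x)\|^2.\tag{8}
$$

For a large constant $A_*$, put

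$$
A_t=A_*+\frac2\beta\sum_{j=t}^{T-1}\eta_j,\qquad \alpha_t=\frac{\eta_t}{A_t},
$$

so that $A^+=(1-2\alpha/\beta)A$. Start $(\bar q,\bar\phi)$ at $(q,\phi)(\mathbf 1\otimes z)$ and update it by

$$
(\bar q^+,\bar\phi^+)=(1-\alpha)(\bar q,\bar\phi)+\alpha\,(q,\phi)(\mathbf w(t)).
$$

Let $d=J(\mathbf w(t)-\bar q)$ and $m=-(I-J)\bar q$. Then

$$
d^+=(1-\alpha)d-(\tau-\alpha)a,\qquad m^+=m+\alpha(y-m).
$$

Averaging the first inequality of (8) over the points that form $\bar q$ gives

$$
\phi(\mathbf w(t))-\bar\phi\le\langle a,d-a\rangle+\langle b,m-y\rangle.\tag{9}
$$

**Step 3: the Lyapunov function.** Define

$$
V=\frac{\|d\|^2}2+A\bar\phi+\frac{A\|m\|^2}{2G}+\tau\Big(\varrho\|v\|^2+\frac{\sigma}{\gamma G}\langle m,v\rangle\Big)+\frac{\|v\|^2}A .
$$

For large $A_*$, Young's inequality gives

$$
V\asymp\|d\|^2+A\bar\phi+A\|m\|^2+(\tau+1/A)\|v\|^2.\tag{10}
$$

Let $\tilde V^+$ be the next value of $V$, with $\tau,G,\sigma,\varrho$ held fixed. Put $Z=\|v\|^2+\|b\|^2+\|m\|^2$. The five terms of $V$ contribute, in order, at most the following amounts to $(1+2\alpha)\tilde V^+-V$:

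$$
\begin{aligned}
&-\tau\langle a,d-a\rangle+C\tau\|d\|^2/A^2,\\
&\tau\big(\phi(\mathbf w(t))-\bar\phi\big),\\
&\frac\tau G\Big(\langle m,y\rangle-\frac{\|m\|^2}\beta\Big)+C\tau\alpha Z,\\
&\tau\varrho\big(\|v^+\|^2-\|v\|^2\big)+\frac{\tau\sigma}{\gamma G}\langle m,u\rangle+C\tau\alpha Z,\\
&C\tau\alpha Z .
\end{aligned}
$$

For the first line, use $(1+2\alpha)(1-\alpha)^2\le1$ and $0\le\tau-\alpha\le\tau(1-\alpha)$. These give the bound $-\tau\langle a,d\rangle+\frac\tau2\|a\|^2+C\alpha\|a\|\|d\|$, to which we apply Young's inequality. The second line uses $(1+2\alpha)A^+\le A$ and $\bar\phi^+\ge0$. The third and fourth are expansions in $\alpha$. The fifth uses $\|v^+\|^2\le\lambda\|v\|^2+\tau^2\|b\|^2/\gamma$, together with $\lambda(1+2\alpha)A\le A^+$ for large $A_*$.

Add the five lines and apply (9) and (6). The terms linear in $m$ sum to $\tau\langle m,r\rangle/G$. Since $\beta\le4G/\Sigma$, completing the square gives

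$$
(1+2\alpha)\tilde V^+-V\le-\frac\tau\Sigma\Big\|r-\frac{\Sigma}{2G}m\Big\|^2-c\tau\|u\|^2+C\tau\alpha Z+\frac{C\tau}{A^2}\|d\|^2 .
$$

By (7), $Z\le C\big(\|r-\frac\Sigma{2G}m\|^2+\|u\|^2+\|m\|^2\big)$. As $\alpha\le1/A_*$, the negative terms absorb the first two parts of this bound once $A_*$ is large. By (10),

$$
(1+2\alpha)\tilde V^+\le(1+C\tau/A^2)V.
$$

Next replace $\tau$ by $\tau^+\le\tau$. The coefficient $1/G$ changes by $O(\tau-\tau^+)$. The coefficient $\tau\varrho$ increases by at most $C\tau(\tau-\tau^+)$, and $\tau\sigma/(\gamma G)$ changes by at most that amount. Thus (10) gives

$$
V^+\le\big(1+C(\tau-\tau^+)\big)\tilde V^+.
$$

**Step 4: proof of (4).** The sums $\sum\eta_t/A_t^2$, $\sum\alpha_t^2$ and $\sum(\eta_t-\eta_{t+1})$ are bounded. Moreover, $\log(1+2\alpha_t)=\beta\log(A_t/A_{t+1})+O(\alpha_t^2)$. Therefore $V_T\le CA_0^{-\beta}V_0$, where $A_0\asymp S$.

Since $\|\nabla\varepsilon\|^2\le2\varepsilon$, the initial value satisfies

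$$
V_0\le C\big(\|\mathbf w(0)-\mathbf 1\otimes z\|^2+A_0\,\varepsilon(\mathbf 1\otimes z)\big).
$$

At time $T$, write $\bar q$ as a convex combination of points $q(x_i)$. Apply the second inequality of (8) with $x=x_i$ and $x'=\mathbf w(T)-\bar q+q(x_i)$, and average. Convexity gives

$$
\varepsilon_T\le\bar\phi+\tfrac12\|d+v+m\|^2.
$$

Since $A_T=A_*$, (10) yields $\varepsilon_T+\|\mathbf v(T)\|^2\le CV_T$. This proves (4).

**Step 5: strong convexity.** Let $x=\mathbf w(t)-\mathbf w(0)$ and $\ell=(I-W)x$. The initialization is common, so $x^+=x-\ell-\tau g$. Since $\|\ell\|^2\le\langle x,\ell\rangle$,

$$
\|x^+\|^2\le\|x\|^2-2\tau\big(\langle g,x\rangle-\tau\|g\|^2\big).
$$

Strong convexity and (8), respectively, give

$$
\langle g,x\rangle\ge\tfrac\mu2\|x\|^2-\varepsilon_0,\qquad \langle g,x\rangle\ge\|g\|^2-\sqrt{2\varepsilon_0}\,\|g\|-\varepsilon_0 .
$$

Combining these with weights $(1-h)/2$ and $(1+h)/2$ shows that $\|x^+\|^2\le(1-c\mu\tau)\|x\|^2+C\tau\varepsilon_0$. Hence $\|x\|^2\le C\kappa\varepsilon_0$ at all times.

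If $S\le\kappa$, apply (4) with $z=\bar w(0)$. Otherwise apply it with the same $z$, starting from a time $t_0$ for which $1+\sum_{t_0\le t<T}\eta_t\in[\kappa,\kappa+1]$. ∎

### S2. Proof of Theorem 2

Constants now depend only on $h$ and $\lambda$. Put $\mu=1/\kappa\le1/T$ and $G=G(h)$. We first construct a quadratic $f$ and a trajectory of the system

$$
\theta_{t+1}=\theta_t-\eta_t\nabla_\theta f(\theta_t,v_t),\qquad v_{t+1}=M_tv_t-\eta_t\nabla_vf(\theta_t,v_t),\qquad 0\preceq M_t\preceq\lambda I.\tag{11}
$$

We then realize it by clients. Two large constants $s_*$ and $C_1$ are fixed in Step 2, and $T$ is large relative to both. Until then, implied constants are independent of them.

**Step 1: one mode.** For $a\in(0,\frac12]$ and scalars $\theta,v$, let

$$
f_a(\theta,v)=\frac{1-\mu}2\big(\sqrt a\,\theta+\sqrt{1-a}\,v\big)^2+\frac\mu2(\theta^2+v^2).
$$

Its Hessian has eigenvalues $\mu$ and $1$. Set $\eta_T=h$, which does not affect the first $T$ rounds, and define

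$$
s_t=s_*+\frac1G\sum_{j=t}^T\eta_j,\qquad \pi_t=\prod_{j<t}(1-\mu\eta_j),\qquad \varphi(x)=\Big(x+\frac{1-p}2\Big)e^{-x}.
$$

Then $s_0\asymp T$, $\pi_t\asymp1$ and $\mu=O(1/s_t)$. For $0\le t\le T$, prescribe

$$
\theta_t=\frac{\pi_t\varphi(as_t)}{\sqrt a},\qquad
\rho_t=\pi_{t+1}\frac{\varphi(as_t)-\varphi(as_{t+1})}{a\eta_t},\qquad
v_t=\frac{\rho_t/(1-\mu)-\sqrt a\,\theta_t}{\sqrt{1-a}}.
$$

At this point $\partial_\theta f_a=\sqrt a\rho_t+\mu\theta_t$, so the first equation of (11) holds exactly. Put

$$
b_t=\partial_vf_a=\sqrt{1-a}\,\rho_t+\mu v_t,\qquad r_t=v_{t+1}+\eta_tb_t.
$$

The second equation of (11) requires $M_tv_t=r_t$.

Write $x=as_t$. The functions $\varphi,\varphi',\varphi''$ are all $O((1+x)e^{-x})$, and $a=x/s_t$. By the mean value theorem, up to errors $O(e^{-x/2}/s_t)$,

$$
\frac{b_t}{\pi_t}\approx\frac{\varphi'(x)}G,\qquad \frac{v_t}{\pi_t}\approx\frac{v_{t+1}}{\pi_t}\approx\frac{\varphi'(x)}G-\varphi(x).\tag{12}
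$$

The leading part of $\pi_t^{-2}r_t(r_t-\lambda v_t)$ is therefore

$$
\gamma\Big(\frac{1+h}G\varphi'-\varphi\Big)\Big(\frac{1+h/\gamma}G\varphi'-\varphi\Big)=\gamma\Big((\varphi+\varphi')^2-\frac{4\varphi\varphi'}{1-p}\Big).
$$

Now $\varphi+\varphi'=e^{-x}$ and $\varphi-\varphi'=(2x-p)e^{-x}$. With $\psi(x)=((2x-p)^2-p)e^{-2x}$, we obtain

$$
\frac{r_t(r_t-\lambda v_t)}{\pi_t^2}=\frac{\gamma\,\psi(x)}{1-p}+O\Big(\Big(\frac1{s_t}+\frac1{\log T}\Big)e^{-x}\Big).\tag{13}
$$

**Step 2: weighting the modes.** We choose weights that make the sum of (13) negative in every round. For $q>0$, the first two moments of the gamma distribution give

$$
\int_0^\infty\psi(as)a^{q-1}da=(q-p)(1+q-p)\,s^{-q}\int_0^\infty x^{q-1}e^{-2x}dx .
$$

Let $\tilde p=p-C_1/\log T$, which lies in $[3p/4,p]$ for large $T$. Apply the identity at $q=\tilde p$ and at $q=\tilde p+\frac12$, and subtract. The range $a>\frac12$ contributes $O(e^{-s/2})$. For $s\ge s_*$ with $s_*$ large, this gives

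$$
\int_0^{1/2}\psi(as)\,a^{\tilde p-1}(1-\sqrt a)\,da\le-cs^{-\tilde p}\Big(\frac{C_1}{\log T}+\frac1{\sqrt s}\Big).\tag{14}
$$

Put $a_0=p/(2s_0)$. Let $\omega$ be the measure with density $a^{\tilde p-1}(1-\sqrt a)$ on $[a_0,\frac12]$, plus an atom of mass $3a_0^{\tilde p}/(\tilde p(1-p))$ at $a_0$.

We have $\psi\ge-p$ on $[0,\infty)$, and $\psi\le-p(1-p)/3$ on $[0,p/2]$. For $s\le s_0$, the atom therefore contributes no more than the omitted interval $(0,a_0)$ did. So $\int\psi(as)\,d\omega$ obeys the bound (14) for $s_*\le s\le s_0$. In the same range, $\int e^{-as}d\omega\le Cs^{-\tilde p}$.

Fixing $C_1$ and $s_*$ large enough, we conclude from (13) that

$$
\int r_t(r_t-\lambda v_t)\,d\omega<0\qquad(0\le t<T).\tag{15}
$$

Since $T^{\tilde p}\asymp T^p$, the initial state satisfies

$$
\int\theta_0^2\,d\omega\le C\int a^{-1}d\omega\le CT^{1-p},\qquad \int(a\theta_0^2+v_0^2)\,d\omega\le C\int e^{-as_0}d\omega\le CT^{-p}.
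$$

At time $T$, the modes with $as_T\in[2,3]$ have mass at least $c$. On these modes $\varphi>0>\varphi'$, and both are bounded away from zero. As $s_*$ is large, the estimates of Step 1 show that the integrals of $a\theta_T^2$, $v_T^2$ and $\rho_T^2$ are each at least $c$.

**Step 3: a finite-dimensional trajectory.** Only finitely many integrals have been used, and their integrands are continuous on $[a_0,\frac12]$. We may replace $\omega$ by masses $\omega_i$ at $N\ge2$ points $a_i$, preserving (15) and, up to constants, the size estimates.

Stack the modes into vectors in $\mathbb R^N$, multiplying mode $i$ by $\sqrt{\omega_i}$, and let $f(\theta,v)=\sum_if_{a_i}(\theta_i,v_i)$. Then (15) reads $\|r_t\|^2<\lambda\langle r_t,v_t\rangle$. The rank-one matrix

$$
M_t=\frac{r_tr_t^\top}{\langle r_t,v_t\rangle}
$$

satisfies $0\preceq M_t\preceq\lambda I$ and $M_tv_t=r_t$. Thus (11) holds exactly.

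Keep these matrices and replace $v_0$ by $0$. Each step of (11) is a symmetric linear map with spectrum in $[-1,1]$, so the final state moves by at most $\|v_0\|=O(T^{-p/2})$. For large $T$, the new trajectory satisfies

$$
f(\theta_0,0)+\frac{\|\theta_0\|^2}T\le CT^{-p},\qquad \min\big\{f(\theta_T,v_T),\,f(\theta_T,0),\,\|v_T\|^2\big\}\ge c.\tag{16}
$$

**Step 4: realization by clients.** First index the clients by orthogonal $N\times N$ matrices $U$, with Haar probability measure. Give client $U$ the loss $F_U(\theta,v)=f(\theta,U^\top v)$.

Since $M_t$ has rank one, $M_t=\nu_t(I+R_t)/2$ for some $\nu_t\in[0,\lambda]$ and some orthogonal involution $R_t$. Define

$$
(\mathcal W_tx)(U)=\nu_t\,\frac{x(U)+x(UR_t)}2+(1-\nu_t)\int x .
$$

This operator is self-adjoint on $L^2$, preserves positivity and fixes constants. On mean-zero functions, its spectrum lies in $\{0,\nu_t\}$.

Let $\mathcal H$ denote multiplication by $\nabla^2F_U$. Because $\int U\,dU=0$, (11) shows that $x_t(U)=(\theta_t,Uv_t)$ solves $x_{t+1}=(\mathcal W_t-\eta_t\mathcal H)x_t$. The function $x_0$ is constant.

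Now partition the group into $K$ cells of equal measure, and let $E$ average over each cell. Such partitions can be chosen with $E\to I$ strongly. Indeed, divide the group into finitely many sets of small diameter, cut each into pieces of measure $1/K$, and regroup the remainders, whose total measure tends to zero as $K\to\infty$.

Give client $k$ the average of $F_U$ over cell $k$. This is a 1-smooth, $\mu$-strongly convex quadratic minimized at $0$. Let $W(t)$ be the matrix of $E\mathcal W_t$ on functions that are constant on cells. It satisfies Assumption 2.

For these clients, (1) is exactly $x^+=E(\mathcal W_t-\eta_t\mathcal H)x$. Its first $T$ iterates converge in $L^2$ to those above as $E\to I$. Hence

$$
\varepsilon_T/K\to f(\theta_T,v_T),\qquad \Delta_T\to f(\theta_T,0),\qquad \|\mathbf v(T)\|^2/K\to\|v_T\|^2,
$$

while $\varepsilon_0/K=f(\theta_0,0)$ and $\|\mathbf w(0)\|^2/K=\|\theta_0\|^2$. For a sufficiently fine partition, (16) gives (5). ∎

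### S3. Proof of Theorem 3

**Step 1: the losses.** For $\nu\in\{0,\lambda\}$, put $m_\nu=(2+h/(1-\nu))^{-1}$. Let $\vartheta=1-m_\lambda/m_0\in(0,1)$. Define $b>0$ by $e^{-\pi b}=1-\vartheta/2$, and set

$$
\chi(z)=\exp\big(b(\arctan z-\pi/4)\big)=\sum_{l\ge0}\chi_lz^l .
$$

The coefficients are real. On the unit disc $|\operatorname{Re}\arctan z|<\pi/4$, so $1-\vartheta/2\le|\chi|^2\le1$ there.

For even $N$, let $X$ be the $N\times N$ lower-triangular matrix of multiplication by $\chi$ modulo $z^N$. Parseval's identity, applied to multiplication by $\chi$ and by $1/\chi$, gives $(1-\vartheta/2)I\preceq X^\top X\preceq I$. Thus $B=((I-X^\top X)/\vartheta)^{1/2}$ satisfies $B^2\preceq I/2$.

For a large integer $R$, put $D_j=R^{j-N}$ and $\xi_j=D_j\theta_j$ for $0\le j<N$. Define

$$
f(\theta,v)=\tfrac14\|v+B\xi\|^2+\tfrac{m_0}2\big(\|\xi\|^2-\|B\xi\|^2\big).
$$

For $R\ge2$, this function is 1-smooth in $(\theta,v)$. With $u=(\xi,v)$, we have $f\asymp\|u\|^2$ uniformly in $N$ and $R$. In particular, $\kappa=O(R^{2N})$.

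Give the two clients the losses $f(\theta,\pm v)$. Under $W=\nu I+(1-\nu)J$, their models keep the form $(\theta,\pm v)$. The pair $(\theta,v)$ follows gradient descent with step $h$ on

$$
\Psi_\nu=f+\frac{1-\nu}{2h}\|v\|^2\asymp\|u\|^2 .
$$

Minimizing over $v$ gives $\frac{m_0}2\|\xi\|^2$ when $\nu=0$, and $\frac{m_0}2\|X\xi\|^2$ when $\nu=\lambda$.

**Step 2: one stage.** Run stages $j=j_0,\dots,N-1$, where $j_0$ is an even constant chosen below. Stage $j$ lasts $R/D_j^2$ rounds. It uses $\nu=\lambda$ for even $j$ and $\nu=0$ for odd $j$.

Call $\xi_0,\dots,\xi_{j-1}$ the slow coordinates. Let $P_ju$ minimize $\Psi_\nu$ over all other coordinates. The map $P_j$ is linear and uniformly bounded. We claim that a stage starting at $u$ ends at a point $u'$ with

$$
\|u'-P_ju\|\le C\|u\|/R.\tag{17}
$$

The function $\Psi_\nu$ is $(1+1/h)$-smooth, so it does not increase during the stage. The state therefore stays of size $O(\|u\|)$. The slow coordinates move by $O(D_{j-1}^2\|u\|)$ per round, and hence by $O(\|u\|/R)$ in total.

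In the remaining original variables, the Hessian lies between $cD_j^2I$ and $(1+1/h)I$. At a current state $\tilde u$, updating these variables contracts $\Psi_\nu(\tilde u-P_j\tilde u)^{1/2}$ by a factor $1-c'D_j^2$. Updating the slow variables adds $O(D_{j-1}^2\|u\|)$. The final value is at most $C(e^{-c'R}+R^{-2})\|u\|$, which proves (17).

By Step 1, $P_j$ sets $\xi_j=0$ for odd $j$. For even $j$, it sets

$$
\xi_j=-\chi_0^{-1}\sum_{l=1}^j\chi_l\xi_{j-l}.
$$

**Step 3: growth across stages.** Let $u_j$ be the state at the start of stage $j$. Let $Z_j=(\xi_{j-1},\dots,\xi_0,0,\dots)\in\ell^2$ list its slow coordinates. All other coordinates are initialized to zero.

By (17),

$$
\|u_{j+1}\|\le C\|Z_j\|+C\|u_j\|/R,\qquad \|Z_{j+1}\|\ge\|Z_j\|-C\|u_j\|/R.
$$

For large $R$, induction gives $\|u_j\|\le C'\|Z_j\|$. Consequently, for even $j$,

$$
\|Z_{j+2}-\mathcal AZ_j\|\le\frac CR\|Z_j\|,\qquad
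\mathcal A(z_1,z_2,\dots)=\Big(0,\,-\chi_0^{-1}\sum_{l\ge1}\chi_lz_l,\,z_1,\,z_2,\dots\Big).\tag{18}
$$

Let $y=\tanh(\pi/(2b))<1$. Then $\chi(iy)+\chi(-iy)=0$, that is, $\sum_{l\ge0}\chi_{2l}(-y^2)^l=0$. Hence the sequence with $z_{2l}=(-y^2)^l$ and zero odd entries is an eigenvector of $\mathcal A$, with eigenvalue $-y^{-2}$.

The operator $\mathcal A$ is an isometry plus a rank-one operator, so its spectrum outside the closed unit disc is discrete. Choose $\rho\in(1,y^{-2})$ such that the circle of radius $\rho$ misses the spectrum. Split $Z=Z^{\rm out}+Z^{\rm in}$ by the corresponding spectral projections. In suitable equivalent norms $|\cdot|$, there are $\rho_-<\rho<\rho_+$ with

$$
|\mathcal AZ^{\rm out}|\ge\rho_+|Z^{\rm out}|,\qquad |\mathcal AZ^{\rm in}|\le\rho_-|Z^{\rm in}|.
$$

Fix $R$ large. Then (18) preserves the cone $|Z^{\rm in}|\le|Z^{\rm out}|$, and within this cone $|Z_{j+2}^{\rm out}|\ge\rho|Z_j^{\rm out}|$. Take $Z_{j_0}$ to be the eigenvector truncated to $j_0$ entries, with $j_0$ large enough that it lies in the cone. It follows that $\|Z_N\|^2\ge c\rho^N$.

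The total number of rounds is $T\asymp R^{2N}$, with fewer than $N$ switches. Initially $v=0$, $\varepsilon_0\asymp1$ and $\|\mathbf w(0)\|^2=O(T)$. At the end, both $\varepsilon_T=2f(\theta,v)$ and $\Delta_T=f(\theta,0)$ are at least $c\rho^N$. The theorem follows with $p_2=\log\rho/(2\log R)$. ∎
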